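# A Short Proof of the Regularity of Paraconvex Multifunctions

Claude

*Autonomous unpublished manuscript*

**Abstract** Ngai, Tron, Vu and Théra proved that the Clarke, Bouligand and Fréchet normal cones to the graph of a $\rho$-paraconvex multifunction between Banach spaces coincide and are described by one global inequality. We give a short, self-contained proof of this theorem, with the same constant and no additional assumption. Paraconvexity is used once, to bound a function whose zero set is the Clarke tangent cone, and an elementary fact about arbitrary sets does the rest. The proof also works if one only assumes that the lower semicontinuous envelope of the associated distance function is $\rho$-paraconvex. For closed multifunctions, this assumption turns out to be equivalent to the validity of the inequality, with some constant, for all Clarke normals to the graph. An example with values in $c_0$ shows that it is strictly weaker than paraconvexity.

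**Keywords** Paraconvex multifunction · Clarke tangent cone · Fréchet normal cone · Distance function · Paramonotonicity

**Mathematics Subject Classification** 49J52 · 49J53

## 1 Introduction and Preliminaries

A convex set has essentially one tangent cone and one normal cone at each point, and it is useful to know how far convexity can be relaxed before this is lost. Paraconvex multifunctions, whose graphs are convex up to an error of order higher than one, were introduced by Rolewicz [13] and studied further by Jourani [7] and Huang [5]. Related classes of sets appear in the work of Ngai and Penot [9], Aussel, Daniilidis and Thibault [1], and Penot [12].

Ngai, Tron, Vu and Théra [10] treated a general modulus $\rho$ in arbitrary Banach spaces. Their main regularity theorem [10, Theo. 3.1] states that the three usual normal cones to the graph agree and are given by an explicit inequality. Their characterizations of paraconvexity and their coderivative sum rule both rely on it. This theorem is the subject of the present note.

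The proof in [10] consists of three arguments, each with its own appeal to paraconvexity: a diagonal choice of indices for the tangent cones, a limiting argument for Fréchet normals, and an induction on four sequences for Bouligand normals. Two indirect routes, due to referees, are recorded in [10, Remarks 3.1 and 3.2]. One obtains the equality of the tangent cones from the theory of subsmooth sets [15]. The other combines the subdifferential theory of approximately convex functions [11] with two formulas for the subdifferentials of the lower semicontinuous envelope $\varphi_F$ of the distance function. One of these formulas contains a weak* closure, which still has to be removed.

We work instead with the function $p$ that measures how far a vector is from being a Clarke tangent. Paraconvexity bounds $p$ on the graph in one line, and this bound forces $p$ to be *equal* to the distance to the Clarke tangent cone. The theorem is then read off from the definition of a polar cone. The note contains:

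- a proof of [10, Prop. 3.1 and Theo. 3.1] that uses only the definitions and one Cauchy sequence, and applies whenever $F$ or $\varphi_F$ is $\rho$-paraconvex (Sect. 3);
- a converse for closed multifunctions between Banach spaces, and a negative answer to [10, Open problem 1] (Sect. 4).

Several ingredients are borrowed. The description of the tangent cone through the distance function is Clarke's [3]. Successive approximation is the device of Banach's open mapping theorem, and the proof in [10] also builds a Cauchy sequence of difference quotients. Weighted product norms are customary in metric regularity theory [6]. Identities between derivatives of a distance function and the distance to a tangent cone are classical for convex sets, and were studied beyond convexity by Burke, Ferris and Qian [2] and by Mohammadi and Mordukhovich [8]. The hypothesis of Proposition 3.1 is akin to Shapiro's first-order contact condition [14].

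### 1.1 Tools from Variational Analysis

All spaces are real. We write $\mathbb B_Z$ for the closed unit ball of a Banach space $Z$, $\mathbb B(w,r)$ for an open ball, and $d(w,C)$ for the distance from $w$ to $C$, with $d(w,\emptyset)=+\infty$. A multifunction is *closed* if its graph is closed. Let $C\subseteq Z$ and $\bar z\in C$.

**Definition 1.1** *(Tangent cones)* A vector $w$ lies in the *Bouligand cone* $T^-_C(\bar z)$ if $\bar z+t_kw_k\in C$ for some $t_k\to0^+$ and $w_k\to w$. It lies in the *Clarke cone* $T^\uparrow_C(\bar z)$ if, whenever $z_k\to\bar z$ in $C$ and $t_k\to0^+$, there are $w_k\to w$ with $z_k+t_kw_k\in C$.

**Definition 1.2** *(Normal cones)* The cones $N^-_C(\bar z)$ and $N^\uparrow_C(\bar z)$ consist of the $z^*\in Z^*$ that are nonpositive on $T^-_C(\bar z)$ and on $T^\uparrow_C(\bar z)$, respectively. The *Fréchet normal cone* $\hat N_C(\bar z)$ consists of the $z^*$ such that $\langle z^*,z-\bar z\rangle\le o(\|z-\bar z\|)$ as $z\to\bar z$ in $C$.

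These cones do not change under an equivalent renorming, and the definitions give
$$T^\uparrow_C(\bar z)\subseteq T^-_C(\bar z),\qquad \hat N_C(\bar z)\subseteq N^-_C(\bar z)\subseteq N^\uparrow_C(\bar z).\tag{1}$$

When $0\in C$, set
$$p(w):=\limsup_{C\ni z\to0,\ t\to0^+}\frac{d(z+tw,C)}{t},\qquad w\in Z,\tag{2}$$
where $z=0$ is allowed.

**Observation 1** *The function $p$ is nonnegative, $1$-Lipschitz and positively homogeneous, and $T^\uparrow_C(0)=\{w: p(w)=0\}$.*

Indeed, each quotient in (2) is a nonnegative $1$-Lipschitz function of $w$ that vanishes at $0$. Homogeneity follows by rescaling $t$, and the last assertion restates Definition 1.1.

The next two classical facts are needed only in Sect. 4.

- **(E)** [4] If $\psi$ is continuous and bounded below on a nonempty closed set $C\subseteq Z$, and $\varepsilon>0$, then some $c\in C$ minimizes $\psi+\varepsilon\|\cdot-c\|$ over $C$.
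- **(F)** [3, Sects. 2.2 and 2.4] If a continuous convex function $f:Z\to\mathbb R$ attains its minimum over $C$ at $c$, then there is $c^*\in N^\uparrow_C(c)$ such that $-c^*$ is a subgradient of $f$ at $c$.

## 2 Paraconvexity of Multifunctions and of Their Distance Functions

From now on, $X$ and $Y$ are Banach spaces and $F:X\rightrightarrows Y$ is a multifunction. The definitions of this section are those of [10].

**Definition 2.1** *(Modulus function)* A function $\rho:X\to[0,+\infty)$ is a *modulus function* if

- (C1) it is continuous and convex;
- (C2) it is even and $\rho(0)=0$;
- (C3) $\rho(x)/\|x\|\to0$ as $x\to0$.

**Definition 2.2** The multifunction $F$ is *$\rho$-paraconvex with constant $\kappa\ge0$* if, for all $x_1,x_2\in X$ and $t\in[0,1]$,
$$tF(x_1)+(1-t)F(x_2)\subseteq F(tx_1+(1-t)x_2)+\kappa t(1-t)\rho(x_1-x_2)\mathbb B_Y .$$

The lower semicontinuous envelope of $(x,y)\mapsto d(y,F(x))$ is
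$$\varphi_F(x,y):=\liminf_{u\to x}d(y,F(u)),$$
where $u=x$ is allowed. It vanishes on $\operatorname{gph}F$. We call it *$\rho$-paraconvex with constant $\kappa$* if, for all $z_i=(x_i,y_i)\in X\times Y$ and $t\in(0,1)$,
$$\varphi_F(tz_1+(1-t)z_2)\le t\varphi_F(z_1)+(1-t)\varphi_F(z_2)+\kappa t(1-t)\rho(x_1-x_2).\tag{3}$$

For $L>0$, let $d_L$ be the distance associated with the norm $\|(x,y)\|_L:=L\|x\|+\|y\|$ on $X\times Y$. The dual norm is $\max\{\|x^*\|/L,\|y^*\|\}$.

**Lemma 2.1** *If $F$ or $\varphi_F$ is $\rho$-paraconvex with constant $\kappa$, then for all $L>0$, $z_i=(x_i,y_i)\in\operatorname{gph}F$ and $t\in(0,1)$,*
$$d_L(tz_1+(1-t)z_2,\operatorname{gph}F)\le\kappa t\rho(x_1-x_2).$$

***Proof*** For $F$, Definition 2.2 provides a point of the graph within this distance, with the same first coordinate. For $\varphi_F$, use (3) and the inequality $d_L(\cdot,\operatorname{gph}F)\le\varphi_F$, which follows from $d_L((x,y),\operatorname{gph}F)\le L\|x-u\|+d(y,F(u))$. □

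## 3 Regularity of Tangent and Normal Cones to the Graph

We begin with a statement about arbitrary sets, closed or not.

**Proposition 3.1** *Let $C$ be a subset of a Banach space $Z$ with $0\in C$, and let $p$ be given by (2). If $p(c)=o(\|c\|)$ as $c\to0$ in $C$, then*
$$T^-_C(0)=T^\uparrow_C(0)\qquad\text{and}\qquad d\big(w,T^\uparrow_C(0)\big)=p(w)\quad\text{for all }w\in Z.$$

***Proof*** Since $p(w)=p(tw)/t$, the hypothesis gives
$$(w_k)\text{ bounded},\quad t_k\to0^+,\quad t_kw_k\in C\quad\Longrightarrow\quad p(w_k)\to0.\tag{4}$$
In particular $p$ vanishes on $T^-_C(0)$, which proves the first equality.

If $p(w)<r$, then (2) with $z=0$ shows that $\mathbb B(w,r)$ meets $t^{-1}C$ for all small $t>0$. By (4), *the ball $\mathbb B(w,r)$ contains points at which $p$ is arbitrarily small.*

Now take $w_0\in Z$ and a summable sequence of positive numbers $(r_n)_{n\ge0}$ with $r_0>p(w_0)$. Choose successively $w_{n+1}\in\mathbb B(w_n,r_n)$ with $p(w_{n+1})<r_{n+1}$. The sequence $(w_n)$ is Cauchy and its limit is a zero of $p$, so $d(w_0,T^\uparrow_C(0))\le\sum_n r_n$. This sum can be made arbitrarily close to $p(w_0)$. The opposite inequality holds because $p$ is $1$-Lipschitz and vanishes on $T^\uparrow_C(0)$. □

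For $\bar z=(\bar x,\bar y)\in\operatorname{gph}F$, let $N^{(\rho,\kappa)}_{\operatorname{gph}F}(\bar z)$ be the set of $(x^*,y^*)\in X^*\times Y^*$ such that
$$\langle x^*,x-\bar x\rangle+\langle y^*,y-\bar y\rangle\le\kappa\|y^*\|\rho(x-\bar x)\quad\text{for all }(x,y)\in\operatorname{gph}F.\tag{5}$$

**Theorem 3.1** *Let $X,Y$ be Banach spaces and $\rho$ a modulus function on $X$. Suppose that $F:X\rightrightarrows Y$, or its envelope $\varphi_F$, is $\rho$-paraconvex with constant $\kappa$. Then, at every $\bar z\in\operatorname{gph}F$, one has $T^-_{\operatorname{gph}F}(\bar z)=T^\uparrow_{\operatorname{gph}F}(\bar z)$ and*
$$N^\uparrow_{\operatorname{gph}F}(\bar z)=N^-_{\operatorname{gph}F}(\bar z)=\hat N_{\operatorname{gph}F}(\bar z)=N^{(\rho,\kappa)}_{\operatorname{gph}F}(\bar z).$$

***Proof*** Translate so that $\bar z=0$, put $C:=\operatorname{gph}F$, and equip $X\times Y$ with $\|\cdot\|_L$. Let $c=(x,y)$ and $z=(x',y')$ belong to $C$, and let $t\in(0,1)$. The point $z+tc$ differs from $tc+(1-t)z$ by $tz$, so Lemma 2.1 gives $d_L(z+tc,C)/t\le\|z\|_L+\kappa\rho(x-x')$. Letting $z\to0$ and $t\to0^+$, we get
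$$p(c)\le\kappa\rho(x)\quad\text{for all }c=(x,y)\in C.\tag{6}$$
By (C3), Proposition 3.1 applies. Hence the tangent cones agree, and $d_L(c,T^\uparrow_C(0))\le\kappa\rho(x)$.

A functional $c^*=(x^*,y^*)\in N^\uparrow_C(0)$ is nonpositive on $T^\uparrow_C(0)$, so
$$\langle c^*,c\rangle\le\inf_{w\in T^\uparrow_C(0)}\langle c^*,c-w\rangle\le\max\{\|x^*\|/L,\|y^*\|\}\,\kappa\rho(x).$$
Letting $L\to\infty$ yields (5). Thus $N^\uparrow_C(0)\subseteq N^{(\rho,\kappa)}_C(0)$. Finally, $N^{(\rho,\kappa)}_C(0)\subseteq\hat N_C(0)$ by (C3), and (1) closes the chain of inclusions. □

***Remark 3.1*** The route of [10, Remark 3.2] can also be shortened by starting from (6). One then has to prove that $p$ is sublinear, identify its subdifferential at $0$ with the Fréchet normals of norm at most one, show by the Krein–Šmulian theorem that $\hat N_C(0)$ is weak* closed, and apply the bipolar theorem. Proposition 3.1 makes these four steps unnecessary. The proof above uses no subdifferential, separation, compactness or variational principle, and it does not use the convexity or evenness of $\rho$.

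***Remark 3.2*** Some use of completeness is unavoidable. Let $Y$ be the incomplete space of finitely supported sequences with the supremum norm. Take $\chi\in C^2(\mathbb R)$ with compact support, $\chi(0)=0$ and $\chi'(0)=1$, and define $f:\mathbb R\to Y$ by $f(x):=(4^{-n}\chi(2^nx))_{n\ge1}$.

The coordinates of $f$ have uniformly bounded second derivatives. Hence $F:=\{f\}$ is $\rho$-paraconvex for $\rho(x)=x^2$, and $\|f(x)-xe\|_\infty=O(x^2)$ with $e=(2^{-n})_{n\ge1}$. Since $e\notin Y$, the Bouligand tangent cone to the graph at the origin is $\{0\}$. So $(1,0)$ is a Bouligand normal there, but it is not a Fréchet normal.

## 4 $\rho$-Paramonotonicity and a Converse Theorem

For closed multifunctions, the assumption on $\varphi_F$ in Theorem 3.1 is exactly the right one. In [10, Theos. 5.3 and 5.4], the passage from normal cones back to paraconvexity uses a mean value theorem and subdifferential estimates off the graph. It requires either Asplund spaces, or a reflexive space $Y$ with a strictly convex Kadec–Klee norm. We argue in arbitrary Banach spaces, by an approximate projection in the spirit of Zheng and Ng [16], adding a penalty term that cancels the error in (5).

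**Lemma 4.1** *If (3) holds for all $z_1,z_2\in\operatorname{gph}F$, then it holds for all $z_1,z_2\in X\times Y$.*

***Proof*** We may assume that both $\varphi_F(z_i)$ are finite. Choose $(x_i^n,y_i^n)\in\operatorname{gph}F$ with $x_i^n\to x_i$ and $\|y_i-y_i^n\|\to\varphi_F(z_i)$. Since $\varphi_F(x,y)\le\varphi_F(x,y')+\|y-y'\|$ for all $x,y,y'$, we have
$$\varphi_F\big(tx_1^n+(1-t)x_2^n,\ ty_1+(1-t)y_2\big)\le t\|y_1-y_1^n\|+(1-t)\|y_2-y_2^n\|+\kappa t(1-t)\rho(x_1^n-x_2^n).$$
Let $n\to\infty$ and use the lower semicontinuity of $\varphi_F$. □

**Theorem 4.1** *Let $X,Y$ be Banach spaces, $\rho$ a modulus function on $X$, and $F:X\rightrightarrows Y$ a closed multifunction. The following assertions are equivalent:*

*(i) $\varphi_F$ is $\rho$-paraconvex with some constant;*

*(ii) for some $\kappa\ge0$, one has $N^\uparrow_{\operatorname{gph}F}=N^{(\rho,\kappa)}_{\operatorname{gph}F}$ at every point of the graph;*

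*(iii) $N^\uparrow_{\operatorname{gph}F}\cap(X^*\times\mathbb B_{Y^*})$ is $\rho$-paramonotone. That is, for some $\kappa\ge0$,*
$$\langle z_1^*-z_2^*,z_1-z_2\rangle\ge-\kappa\rho(x_1-x_2)$$
*whenever $z_i=(x_i,y_i)\in\operatorname{gph}F$, $z_i^*=(x_i^*,y_i^*)\in N^\uparrow_{\operatorname{gph}F}(z_i)$ and $\|y_i^*\|\le1$.*

***Proof*** The implication $(i)\Rightarrow(ii)$ is part of Theorem 3.1. For $(ii)\Rightarrow(iii)$, add two instances of (5). For $(iii)\Rightarrow(ii)$, given a Clarke normal $(x^*,y^*)$ at $z_1$, take $z_1^*=(x^*,y^*)/(\|y^*\|+\varepsilon)$ and $z_2^*=0$, and let $\varepsilon\to0^+$. This gives (5), and the reverse inclusion follows from (C3) and (1).

To prove $(ii)\Rightarrow(i)$, use the norm $\|x\|+\|y\|$ on $X\times Y$. Fix $z_i=(x_i,y_i)\in\operatorname{gph}F$ and $t\in(0,1)$. Put $z=(x,y):=tz_1+(1-t)z_2$ and
$$R(u):=t\rho(x_1-u)+(1-t)\rho(x_2-u),\qquad u\in X.$$
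For $\varepsilon\in(0,1)$, consider the nonnegative continuous convex function
$$\psi(u,v):=\varepsilon^{-1}\|u-x\|+\|v-y\|+(1+\varepsilon)\kappa R(u).$$
By (E), some $c=(a,b)\in\operatorname{gph}F$ minimizes $f:=\psi+\varepsilon\|\cdot-c\|$ over $\operatorname{gph}F$. By (F), there is $c^*=(a^*,b^*)\in N^\uparrow_{\operatorname{gph}F}(c)$ such that $-c^*$ is a subgradient of $f$ at $c$. As $f$ is $(1+\varepsilon)$-Lipschitz in $v$, we have $\|b^*\|\le1+\varepsilon$. The subgradient inequality and (5) give
$$f(c)-f(z)\le\langle c^*,z-c\rangle=t\langle c^*,z_1-c\rangle+(1-t)\langle c^*,z_2-c\rangle\le(1+\varepsilon)\kappa R(a).$$
The terms in $R(a)$ cancel, leaving
$$(\varepsilon^{-1}-\varepsilon)\|a-x\|+(1-\varepsilon)\|b-y\|\le(1+\varepsilon)\kappa R(x).$$
As $\varepsilon\to0^+$, we get $a\to x$ and $\limsup\|b-y\|\le\kappa R(x)$. Hence $\varphi_F(z)\le\kappa R(x)$. By (C1) and (C2),
$$R(x)=t\rho\big((1-t)(x_1-x_2)\big)+(1-t)\rho\big(t(x_1-x_2)\big)\le2t(1-t)\rho(x_1-x_2).$$
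Lemma 4.1 now shows that $\varphi_F$ is $\rho$-paraconvex with constant $2\kappa$. □

If $Y$ is reflexive, these assertions are also equivalent to the $\rho$-paraconvexity of the closed multifunction $F$, by [10, Prop. 2.2]. Open problem 1 of [10] asks whether paraconvexity of $\varphi_F$ implies that of $F$ without reflexivity. It does not.

**Example 4.1** Let $X=\mathbb R^2$, $Y=c_0$, $\rho(s,r)=s^2$, and
$$F(s,r):=\{y\in c_0:\ y_n\ge s(1-s)-nr\ \text{ for all }n\ge1\}.$$
This multifunction is closed, and $F(s,r)=\emptyset$ for $r<0$. Both $F(0,0)$ and $F(1,0)$ contain $0$, whereas $F(1/2,0)=\emptyset$. So $F$ is not paraconvex for any modulus.

Let $(s,r,y)$ be the convex combination, with weights $t$ and $1-t$, of two points $(s_i,r_i,y^i)$ of the graph. Put $\delta:=t(1-t)(s_1-s_2)^2$. Then $r\ge0$ and $y_n\ge s(1-s)-nr-\delta$ for all $n$. For $r'>r$, the sequence
$$y'_n:=\max\{y_n,\ s(1-s)-nr'\}$$
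agrees with $y$ for large $n$, belongs to $F(s,r')$, and satisfies $\|y'-y\|\le\delta$. Letting $r'\to r$ gives $\varphi_F(s,r,y)\le\delta$. By Lemma 4.1, $\varphi_F$ is $\rho$-paraconvex with constant $1$.

## 5 Conclusions

The regularity theorem of [10] reduces to the bound (6) and to Proposition 3.1. For closed multifunctions between Banach spaces, the description (5) of the Clarke normals characterizes the paraconvexity of $\varphi_F$ rather than that of $F$. Theorem 4.1 and Example 4.1 thereby give a partial answer to [10, Open problem 2]. We have not treated the conditions of [10, Sect. 5] that involve the unit sphere of $Y^*$, nor the coderivative sum rule of [10, Sect. 6].

## References

1. Aussel, D., Daniilidis, A., Thibault, L.: Subsmooth sets: functional characterizations and related concepts. Trans. Amer. Math. Soc. **357**, 1275–1301 (2005)
2. Burke, J.V., Ferris, M.C., Qian, M.: On the Clarke subdifferential of the distance function of a closed set. J. Math. Anal. Appl. **166**, 199–213 (1992)
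3. Clarke, F.H.: Optimization and Nonsmooth Analysis, 2nd edn. SIAM, Philadelphia (1990)
4. Ekeland, I.: On the variational principle. J. Math. Anal. Appl. **47**, 324–353 (1974)
5. Huang, H.: Coderivative conditions for error bounds of $\gamma$-paraconvex multifunctions. Set-Valued Var. Anal. **20**, 567–579 (2012)
6. Ioffe, A.D.: Metric regularity. Theory and applications – a survey. arXiv:1505.07920 (2015)
7. Jourani, A.: Open mapping theorem and inversion theorem for $\gamma$-paraconvex multivalued mappings and applications. Studia Math. **117**, 123–136 (1996)
8. Mohammadi, A., Mordukhovich, B.S.: Variational analysis in normed spaces with applications to constrained optimization. arXiv:2006.00462 (2020)
9. Ngai, H.V., Penot, J.-P.: Paraconvex functions and paraconvex sets. Studia Math. **184**, 1–29 (2008)
10. Ngai, H.V., Tron, N.H., Vu, N.V., Théra, M.: Variational analysis of paraconvex multifunctions. J. Optim. Theory Appl. **193**, 180–218 (2022)
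11. Ngai, H.V., Luc, D.T., Théra, M.: Approximate convex functions. J. Nonlinear Convex Anal. **1**, 155–176 (2000)
12. Penot, J.-P.: Subconvex functions, relations and sets. J. Convex Anal. **29**, 1225–1250 (2022)
13. Rolewicz, S.: On $\gamma$-paraconvex multifunctions. Math. Japon. **24**, 293–300 (1979/80)
14. Shapiro, A.: Existence and differentiability of metric projections in Hilbert spaces. SIAM J. Optim. **4**, 130–141 (1994)
15. Thibault, L.: Unilateral Variational Analysis in Banach Spaces. World Scientific (cited here through [10, Remark 3.1])
16. Zheng, X.Y., Ng, K.F.: Linear regularity for a collection of subsmooth sets in Banach spaces. SIAM J. Optim. **19**, 62–76 (2008)
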